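# The Price of Model Selection for Locally Differentially Private Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with i.i.d. contexts under $\epsilon$-local differential privacy (LDP), when the reward depends only on the first $d_\star$ features and $d_\star$ is unknown. Features, parameters, rewards and $\epsilon$ are bounded by one, and no eigenvalue condition is imposed. We give a polynomial-time algorithm that takes one bit from each user. Its expected regret is $\tilde O(d_\star^2\sqrt T/\epsilon)$ for arbitrary finite decision sets. With another tuning, it is $\tilde O(\sqrt K\,d_\star\sqrt T/\epsilon)$ for $K$ actions. Among bounds that hold for all $d_\star$ at once, the exponent $2$ and the factor $\sqrt K$ are optimal up to logarithms, once $\epsilon^2T$ exceeds a fixed polynomial in $d_\star$ or $K$. In contrast, if contexts are public, an inefficient algorithm attains $\tilde O(d_\star\sqrt T/\epsilon)$ for arbitrary finite decision sets. For large decision sets, not knowing the model therefore costs only logarithms without privacy, but a polynomial factor under LDP.

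## 1 Introduction

In a stochastic linear contextual bandit, $T$ users arrive one at a time. The context of user $t$ is a *decision set* $D_t$ of feature vectors. An action $x_t\in D_t$ is chosen and yields a reward $y_t$ with mean $\langle\theta^\star,x_t\rangle$. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{x\in D_t}\langle\theta^\star,x\rangle-\langle\theta^\star,x_t\rangle\Big].$$

A designer can often rank features by plausible relevance without knowing how many matter. We model this by assuming that $\theta^\star$ is supported on the first $d_\star$ coordinates, with $d_\star$ unknown (Foster et al., 2019). Choosing the model is particularly awkward when contexts are sensitive, as patient records are, because the server has no raw data on which to compare candidates. We consider local privacy, where each user randomizes her data before releasing it.

**Definition 1.1.** (Local differential privacy (Kasiviswanathan et al., 2011)) A randomizer $M$ is $(\epsilon,\delta)$-LDP if $P[M(z)\in E]\le e^\epsilon P[M(z')\in E]+\delta$ for all inputs $z,z'$ and events $E$. It is $\epsilon$-LDP if $\delta=0$.

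For a known dimension $d$, Zheng et al. (2020) obtained regret of order $T^{3/4}$. Han et al. (2021) and Anonymous (n.d.) gave $\sqrt T$ bounds under eigenvalue conditions, and Li et al. (2024) removed such conditions. Chen & Rakhlin (2025) proved an upper bound of $\tilde O(d^{3/2}\sqrt T/\epsilon)$ and a lower bound of $\Omega(d\sqrt T/\epsilon)$. Chen et al. (2025) achieved $\tilde O(d^{5/2}\sqrt T/\epsilon)$ in polynomial time.

Our starting point is Section 4 of Anonymous (n.d.). That paper asks when local privacy comes for free, and observes that tuning an algorithm by repeated runs spends privacy. It therefore selects among private learners online, in order to adapt to an unknown eigenvalue, and its worst-case rate rises from $T^{3/4}$ to $T^{5/6}$. Later work makes the eigenvalue unnecessary, but still takes the model as given. This leaves the following question:

*What does it cost a locally private learner not to know its model, and is privacy responsible for that cost?*

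**Contributions.** We prove three results for i.i.d. contexts, under the boundedness assumptions of Section 2.

1. *Upper bound.* Let $K$ bound the number of actions and put $k=\min\{K,d_\star\}$. For any tuning parameter $\beta\ge1$, a polynomial-time $\epsilon$-LDP algorithm that does not know $d_\star$ has expected regret $\tilde O((\beta+d_\star\sqrt k+d_\star k/\beta)\sqrt T/\epsilon)$. For constant $K$, this is the optimal rate for known $d_\star$.
2. *Lower bound.* Let $T\ge d^4/\epsilon^2$ and $K\ge5$, with $K\le d^{1/4}$ or $K\ge d^4$. Regret $\beta\sqrt T/\epsilon$ on one-dimensional models forces regret $\tilde\Omega(d\min\{K,d\}\sqrt T/(\beta\epsilon))$ on models of dimension $d+1$. This matches the upper bound for $1\le\beta\le\sqrt{\min\{K,d\}}$.
3. *Separation.* If only rewards are private, an inefficient algorithm has expected regret $\tilde O(d_\star\sqrt T/\epsilon)$ for every $K$. The same holds without privacy, with $\epsilon=1$.

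## 2 Problem Setup

Features are vectors in $\ell_2$, so the ambient dimension is arbitrary. We write $x_{:d}$ for the first $d$ coordinates of $x$, identify $\mathbb R^d$ with their span, and let $\mathbb B^d$ be its unit ball.

The sets $D_t$ are finite, nonempty and i.i.d. from an unknown law. They have at most $K$ elements, where $K$ is known and $K=\infty$ means no bound. Given the past, the law of $y_t$ depends only on $(D_t,x_t)$. We write its mean as $f(x_t)$, suppressing $D_t$, and define regret with $f$ in place of $\langle\theta^\star,\cdot\rangle$. The approximation error of model $d$ is

$$\zeta_d=\min_{\theta\in\mathbb B^d}\Big(\mathbb E\max_{x\in D}\,(f(x)-\langle\theta,x\rangle)^2\Big)^{1/2}.$$

For a given algorithm, $R_d$ denotes the supremum of its expected regret over instances with at most $K$ actions and $\zeta_d=0$.

The protocol is that of Li et al. (2024). Based on earlier messages, the server sends user $t$ an action rule and an LDP randomizer. She chooses $x_t$, observes $y_t$, and returns the randomizer's output on $(D_t,x_t,y_t)$. The server sees nothing else, and each user appears once.

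**Assumption:** All features satisfy $\|x\|\le1$, all rewards satisfy $|y_t|\le1$, and $0<\epsilon\le1$.

For upper bounds we may take $T\ge64/\epsilon^2$, since otherwise the regret is at most $2T\le16\sqrt T/\epsilon$. Put $L=\lceil\log_2T\rceil+7$, and let $\mathcal M$ be the set of powers of two in $[1,T]$. The notations $\tilde O,\tilde\Omega$ hide only constants and powers of $L$. The letter $A$ is a fixed, sufficiently large absolute constant, and $C$ denotes absolute constants that may change.

Let $X$ be a finite set of at most $K$ features. For each $d$, the theorem of Kiefer & Wolfowitz (1960) gives a distribution on $X$ under which $\max_{x\in X}\langle x,\eta\rangle^2\le\min\{K,d\}\,\mathbb E\langle z,\eta\rangle^2$ for all $\eta\in\mathbb R^d$. Up to a factor two, it can be found in polynomial time (Khachiyan, 1996). Averaging over $d\in\mathcal M$ gives a single distribution $p$ such that

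$$\langle x,\eta\rangle^2\le\kappa_d\,\mathbb E_{z\sim p}\langle z,\eta\rangle^2\quad(x\in X,\ d\in\mathcal M,\ \eta\in\mathbb R^d),\qquad\kappa_d=2L\min\{K,d\}.\tag{1}$$

## 3 Adaptive LDP bandit algorithm

Algorithm 1 runs in epochs. In each epoch it fits models of increasing dimension until one survives a test against every larger model.

**One-bit reports.** Let $\tau=\tanh(\epsilon/2)\ge\epsilon/3$. For $a\in[-1,1]$, let $\mathrm{RR}(a)$ be a random sign with mean $a\tau$. To *report* a vector or matrix $u$ of Euclidean norm at most one, the user receives a fresh standard Gaussian $\xi$ and returns $s=\mathrm{RR}(\|u\|\,\mathrm{sign}\langle\xi,u\rangle)$. The server forms the unbiased estimate $\hat u=\sqrt{\pi/2}\,s\xi/\tau$. This is a public-coin form of the randomizer of Duchi et al. (2018).

**Epoch quantities.** Epoch $j$ has a scale $\mu=2^{-j}$ and a center $m_j$. The estimated gap of $x\in D$ is $g_j(x)=\max_{z\in D}\langle z,m_j\rangle-\langle x,m_j\rangle$. A *greedy* action has estimated gap zero.

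Each user draws a level $\gamma$ uniformly from $\Gamma=\{2^{1-i}:0\le i<L\}$. She computes the distribution $p$ of (1) for $X=\{x\in D:g_j(x)\le\gamma\}$. For $d\in\mathcal M$, put

$$\mu_d=\mu\max\Big\{1,\frac{\sqrt{\kappa_d}}\beta\Big\},\qquad\Delta_d=\sqrt{\kappa_d}\,\mu_dd,\qquad n_d=\frac{AL^2}{\epsilon^2\mu_d^2},\qquad n=\Big\lceil\frac{AL^2}{\epsilon^2\mu^2}\Big\rceil.$$

For a positive definite $d\times d$ matrix $W$, define the user's quantities

$$\Sigma_d=\mathbb E_{x\sim p}[x_{:d}x_{:d}^\top],\qquad b=\sqrt{\mathrm{tr}(W^{-1}\Sigma_d)},\qquad\gamma_d=\frac\gamma{\sqrt{\kappa_d}}+\mu_dd.$$

Averaging over $(D,\gamma)$, define

$$\Lambda_d(W)=\mathbb E\Big[\frac{\Sigma_d}{\gamma_d+b}\Big],\qquad\mathcal T_d(W)=dI+\Lambda_d(W)/\mu_d.$$

The algorithm finds an approximate fixed point $W_d$ of $\mathcal T_d$. With $W=W_d$ and $S=W_d^{-1/2}$, the residual of a candidate $m\in\mathbb B^d$ is

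$$v_d(m)=\mathbb E\left[\frac{\mathbb E_{x\sim p}[Sx_{:d}(f(x)-\langle x,m\rangle)]}{\gamma_d+b}\right],\qquad V_d(m)=\frac{\|v_d(m)\|}{\mu_d\sqrt d}.$$

**Subroutines.** Each call uses fresh users.

*Moment$(d,W)$.* A batch of $n$ users play greedily and report $W^{-1/2}\Sigma_d/(\gamma_d+b)$. The output $\hat M$ is the average of the resulting estimates.

*Probe$(d,m,N)$.* User $i\in\{1,\dots,N\}$ computes $w=b/(\gamma_d+b)$ and $i_0=\max\{1,\lceil Nw^2\rceil\}$. If $i\le i_0$ and $b>0$, she selects $x$ with probability $p(x)\|Sx_{:d}\|/b$. These probabilities sum to at most one. If she selects $x$, she plays it and forms

$$u_i=\frac{\sqrt N\,w}{\sum_{l\le i_0}l^{-1/2}}\cdot\frac{Sx_{:d}}{\|Sx_{:d}\|}\cdot\frac{y-\langle x,m\rangle}2.$$

In all other cases she plays greedily and sets $u_i=0$. The server assigns her the weight $\omega_i=2/\sqrt{iN}$.

*Fit$(d)$.* Run Probe$(d,0,\lceil n_d\rceil)$ with each user reporting $u_i$, and set $\hat v=\sum_i\omega_i\hat u_i$. Obtain $\hat M$ from Moment$(d,W_d)$. Return a minimizer of $\|\hat v-\hat Mm\|$ over $\mathbb B^d$.

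*Test$(d,m)$.* Draw one $\xi\sim N(0,I_d)$ and run Probe$(d,m,\lceil n_d/d\rceil)$. User $i$ clips $\langle\xi,u_i\rangle/(3\sqrt L)$ to $[-1,1]$ and returns its randomized response $s_i$. Set $F=3\sqrt L\sum_i\omega_is_i/\tau$. Repeat this $\lceil AL\rceil$ times with independent $\xi$. Reject if $|F|>200\mu_d\sqrt d$ in a majority of repetitions.

**Algorithm 1** Adaptive LDP bandit

> **Input:** $\epsilon$, $T$, $K$ and $\beta\ge1$. Set $m_0=0$.
>
> For $j=0,1,\dots$, halting after $T$ users:
>
> 1. For each $d\in\mathcal M$, start from $W_d=dI$ and repeat the following $L$ times. Obtain $\hat M$ from Moment$(d,W_d)$ and set
> $$W_d\leftarrow dI+\mathrm{sym}(W_d^{1/2}\hat M)/\mu_d+W_d/10,$$
> where $\mathrm{sym}(B)=(B+B^\top)/2$. Reset $W_d$ to $dI$ if $W_d\not\succeq dI$.
> 2. For $d\in\mathcal M$ in increasing order, set $m=$ Fit$(d)$. Stop as soon as Test$(d',m)$ accepts for every $d'\in\mathcal M$ with $d'>d$.
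> 3. Set $m_{j+1}=m$.

Two ideas drive the algorithm. First, a probe with about $N$ users spends estimated gap $O(N\Delta_d)$, and

$$n_d\Delta_d=\frac{AL^2}{\epsilon^2\mu}\,d\,\min\{\sqrt{\kappa_d},\beta\}.\tag{2}$$

Holding $\xi$ fixed lets a test use $d$ times fewer users than a fit. So every model, however large, can be tested at cost $\tilde O(\beta/(\epsilon^2\mu))$. Second, the matrices of different models are comparable. This prevents a large model from mistaking the estimation error of a correct small model for misspecification.

**Theorem 3.1.** *(Privacy guarantee) Algorithm 1 is $\epsilon$-LDP.*

*Proof.* Each user sends one sign. Whatever her data, each value has probability in $[\frac{1-\tau}2,\frac{1+\tau}2]$, and $\frac{1+\tau}{1-\tau}=e^\epsilon$. □

Appendix A defines when a subroutine call *succeeds*, and shows that the good event $\mathcal E$ that no call fails has probability at least $1-1/T$. The following statements are proved in Appendix B.

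**Lemma 3.2.** *If no call has failed, then after Step 1 we have $W_d\succeq dI$ and*
$$\tfrac12W_d\preceq\mathcal T_d(W_d)\preceq2W_d.$$
*Moreover, $\|\eta\|^2_{W_{d'}}/d'\le8\|\eta\|^2_{W_d}/d$ for all $d<d'$ in $\mathcal M$ and $\eta\in\mathbb R^d$.*

**Lemma 3.3.** *Let $d_\star\in\mathcal M$ satisfy $\zeta_{d_\star}\le\mu d_\star$. If no call fails, Step 2 stops at some $d\le d_\star$, and*
$$|f(x)-\langle x,m_{j+1}\rangle|\le g_j(x)/8+e_j(D)\quad\text{for all }x\in D,\tag{3}$$
*where $e_j\ge0$ and $\mathbb E_D\,e_j(D)\le CL\Delta_{d_\star}$.*

**Theorem 3.4.** *(Utility guarantee) Let $d_\star$ be any positive integer with $\zeta_{d_\star}\le d_\star/(2\epsilon\sqrt T)$, and put $k=\min\{K,d_\star\}$. Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le\tilde O\left(\Big(\beta+d_\star\sqrt k+\frac{d_\star k}\beta\Big)\frac{\sqrt T}\epsilon\right).$$
*Its running time is polynomial in $T$ and the sizes of the decision sets.*

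### 3.1 Regret bounds without knowledge of the model

**Corollary 3.5.** *With $\beta=1$, simultaneously for all $d$,*
$$R_d\le\tilde O(d\min\{K,d\}\sqrt T/\epsilon).$$
*With $K<\infty$ and $\beta=\sqrt K$, every instance satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le\tilde O\Big(\sqrt K\,\min_{d\ge1}\big\{d\sqrt T/\epsilon+T\zeta_d\big\}\Big).$$

The second bound follows by taking $d_\star=\max\{d,\lceil2\epsilon\sqrt T\zeta_d\rceil\}$. It does not require any finite model to be correct. For example, if $\zeta_d\le d^{-s}$ for all $d$, the regret is $\tilde O(\sqrt K\,T(\epsilon^2T)^{-s/(2s+2)})$ without knowledge of $s$.

### 3.2 Comparisons with previous results

We know of no earlier LDP guarantee that adapts to $d_\star$. Generic combiners square the coefficient of $\sqrt T$ (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2020). Squaring the general bounds cited above gives $d_\star^3$ in exponential time or $d_\star^5$ in polynomial time. Even an optimal base learner would give $d_\star^2$ for constant $K$, where Corollary 3.5 gives $d_\star$.

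The bounds of Anonymous (n.d.) depend on the ambient dimension $d$ and an eigenvalue $\lambda_{\min}$. Since $\lambda_{\min}\le1/d$ for features in the unit ball, their bound $\sqrt{dT}/(\epsilon\lambda_{\min})$ is at least $d^{3/2}\sqrt T/\epsilon$.

Several ingredients come from earlier work:

- Foster et al. (2019) based non-private model selection on tests that are cheaper than estimation. They obtained rates $T^{2/3}$ and $T^{3/4}$ under an eigenvalue condition.
- Our fixed point is a gap-dependent version of the information matrix of Chen et al. (2025). The iteration follows theirs and the Lewis-weight iteration of Cohen & Peng (2015). Zhou (2026) uses left-normalized statistics, a ridge of order $d$ and a conservative correction under joint privacy.
- Inverse-gap weights go back to Abe & Long (1999), and our induction over epochs follows Simchi-Levi & Xu (2022).
- Public random projections were used for LDP testing by Acharya et al. (2019).

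## 4 Lower bound for LDP model selection

**Theorem 4.1.** *Let $d\ge1$, $5\le K<\infty$, $\beta\ge1$, $T\ge d^4/\epsilon^2$ and $\delta\le1/(100T^2)$. Every $(\epsilon,\delta)$-LDP algorithm with $R_1\le\beta\sqrt T/\epsilon$ satisfies*
$$R_{d+1}\ge c\,\frac{d\,\min\{K,\ d,\ (Kd)^{1/5}\}}{\beta\log K}\cdot\frac{\sqrt T}\epsilon,$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix C. As in non-private trade-offs (Lattimore, 2015; Marinov & Zimmert, 2021; Zhu & Nowak, 2022), the small model favors a safe action, so exploring is expensive.

The new element is that the context law hides the better action from the server. The remaining actions form a coset of a random binary code, and one of them is aligned with $\theta^\star$. Averaged over codes, any bounded function of the context is nearly independent of $\theta^\star$. Rewards reveal little as well, because a user who does not know $\theta^\star$ rarely picks the aligned action. This hiding device is in the spirit of moment matching for statistical queries (Diakonikolas et al., 2017).

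**Corollary 4.2.** *Consider any $(\epsilon,\delta)$-LDP algorithm with $\delta\le1/(100T^2)$.*

*(a) If $K\ge\max\{5,d^4\}$, $T\ge d^4/\epsilon^2$ and $R_1\le\tilde O(\sqrt T/\epsilon)$, then $R_{d+1}\ge\tilde\Omega(d^2\sqrt T/\epsilon)$.*

*(b) If $K\ge5$, $T\ge K^{16}/\epsilon^2$, $B\ge1$ and $R_d\le Bd\sqrt T/\epsilon$ for all $d$, then $B\ge\Omega(\sqrt{K/\log K})$.*

*Proof.* For (a), apply Theorem 4.1 to instances with at most $\max\{5,d^4\}$ actions. For (b), apply it with $d=K^4$ and $\beta=B$. □

Every guarantee of the form $\tilde O(\mathrm{poly}(d_\star)\sqrt T/\epsilon)$ meets the condition on $R_1$ in (a). So for unrestricted decision sets, the best exponent of $d_\star$ is exactly $2$. With known $d_\star$ it is at most $3/2$, so adaptation has a polynomial price.

## 5 Model selection with public contexts

The next result identifies the privacy of contexts as the cause of this price.

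**Theorem 5.1.** *Suppose that the server sees $D_t$ and $x_t$, and receives only $\mathrm{RR}(y_t)$ in place of the reward. There is an algorithm, not computationally efficient, with $R_d\le\tilde O(d\sqrt T/\epsilon)$ simultaneously for all $d$ and $K$.*

The proof is in Appendix D. A non-private learner can simulate this protocol with $\epsilon=1$ and obtain $\tilde O(d_\star\sqrt T)$. This is the optimal rate for large decision sets even when $d_\star$ is known (Dani et al., 2008). The previous general adaptive bound was $\tilde O(d_\star^2\sqrt T)$ (Pacchiano et al., 2020; Cutkosky et al., 2020).

## 6 Conclusions

For i.i.d. contexts and bounded linear models, the price of model selection under LDP depends on the number of actions. With a constant number of actions, it is at most polylogarithmic. With unrestricted decision sets, the optimal adaptive dependence on the dimension is $d_\star^2$, against $d_\star$ when contexts are public.

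Our bounds do not determine the trade-off for $d^{1/4}<K<d^4$, for $\beta>\sqrt{\min\{K,d\}}$, or for $T<d^4/\epsilon^2$. We have not optimized constants or logarithms, and we do not treat adversarial contexts.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

J. Acharya, C. Canonne, C. Freitag, and H. Tyagi. Test without trust: Optimal locally private distribution testing. *AISTATS*, 2019.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

Anonymous. Improved rate for locally differentially private linear bandits. Manuscript under review, n.d.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

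M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.

Y. Han, Z. Liang, Y. Wang, and J. Zhang. Generalized linear bandits with local differential privacy. *NeurIPS*, 2021.

O. Hanna, L. Yang, and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

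S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

J. Li, D. Simchi-Levi, and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesvári. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

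K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## A The good event

A completed epoch $j$ has at least $n\ge4^j/\epsilon^2$ rounds. Hence every epoch that starts satisfies

$$1/\mu=2^j\le2\epsilon\sqrt T.\tag{4}$$

Since $\Sigma_d\preceq I$, we have $\|W^{-1/2}\Sigma_d\|_F\le b$. So the matrix reported in Moment has Euclidean norm at most one. In a probe, $\sum_{l\le i_0}l^{-1/2}\ge\sqrt{i_0}\ge\sqrt Nw$, so $\|u_i\|\le1$.

The pairs $(D,\gamma)$ are identically distributed, and $i_0\le N$. Summing over $i\le i_0$ inside the expectation therefore gives

$$\sum_i\omega_i\mathbb Eu_i=\mathbb E\Big[\frac wb\,\mathbb E_{x\sim p}[Sx_{:d}(f(x)-\langle x,m\rangle)]\Big]=v_d(m),\tag{5}$$

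where users with $b=0$ contribute zero. Also $\sum_i\omega_i\le4$, and $\sum_i\omega_i^2\le4L/N$ whenever $N\le T$.

We say that a completed call succeeds in the following cases:

- Moment: $\|\hat M-W^{-1/2}\Lambda_d(W)\|_{op}\le\mu\sqrt d/10$.
- The probe in Fit: $\|\hat v-v_d(0)\|\le\mu_d\sqrt d/10$.
- Test: it accepts if $V_d(m)\le99$, and rejects if $V_d(m)>2010$.

**Lemma A.1.** *Given the past, each call fails with probability at most $T^{-2}$. Hence $P(\mathcal E)\ge1-1/T$.*

*Proof.* For each fixed unit $z$, we have $|\langle\hat u,z\rangle|\le(4/\epsilon)|\langle\xi,z\rangle|$. So centered reports are $O(1/\epsilon)$-subgaussian in each direction, and they are independent across users. Take a union bound over a $1/4$-net of the sphere, or over pairs of net points for matrices. With probability at least $1-T^{-2}$, a sum with weights $a_i$ deviates from its mean by at most $C\epsilon^{-1}\sqrt{(d+L)\sum a_i^2}$ in Euclidean or operator norm, respectively. The first two claims follow from (5) and $d+L\le2dL$.

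Now consider one repetition of Test. Given $\xi$, the variance of $F$ is at most $81L\epsilon^{-2}\sum\omega_i^2\le324\mu_d^2d/A$. Since $u_i$ is independent of $\xi$, the clipping bias satisfies

$$\mathbb E_\xi\big|\mathbb E[F\mid\xi]-\langle\xi,v_d(m)\rangle\big|\le4\,\mathbb E\big[|Z|1\{|Z|>3\sqrt L\}\big]\le4e^{-9L/2}\le\mu/100,$$

where $Z\sim N(0,1)$. By Markov's inequality, $|F-\langle\xi,v_d(m)\rangle|\le\mu_d\sqrt d$ with probability at least $0.95$.

The variable $\langle\xi,v_d(m)\rangle/(\mu_d\sqrt d)$ has the law of $V_d(m)Z$. We have $P(|Z|\le2)>0.95$ and $P(|Z|\ge0.1)>0.92$. In both cases of the definition, each repetition is thus correct with probability at least $0.87$. Hoeffding's inequality for the majority finishes the proof. □

## B Proofs of Section 3

**Proof of Lemma 3.2.** If $W'\preceq rW$ with $r\ge1$, then $b(W')\ge b(W)/\sqrt r$. Consequently,

$$W'\preceq rW\quad\Longrightarrow\quad\mathcal T_d(W')\preceq\sqrt r\,\mathcal T_d(W).\tag{6}$$

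Drop the index $d$. Suppose $W\succeq dI$, put $S=W^{-1/2}$, and let $W^+$ be the next iterate. Then

$$\big\|S\big(\mathrm{sym}(W^{1/2}\hat M)-\Lambda(W)\big)S\big\|_{op}\le\|\hat M-S\Lambda(W)\|_{op}\|S\|_{op}\le\mu_d/10.$$

Thus $\mathcal T(W)\preceq W^+\preceq\mathcal T(W)+W/5$. In particular $W^+\succeq dI$, so no reset occurs.

The relation $W\preceq2\mathcal T(W)$ holds initially. If it holds for $W$, then $W\preceq2W^+$, and (6) gives
$$W^+\preceq1.4\,\mathcal T(W)\preceq1.4\sqrt2\,\mathcal T(W^+)\preceq2\mathcal T(W^+).$$

For the other direction, suppose $\mathcal T(W)\preceq rW$ with $r\ge2$. Then $W^+\preceq(r+0.2)W$, so
$$\mathcal T(W^+)\preceq\sqrt{r+0.2}\,\mathcal T(W)\preceq r^{3/4}W^+.$$
Initially $b=\sqrt{\mathrm{tr}\,\Sigma_d/d}$, which gives $\Lambda(dI)\preceq\sqrt dI$. We may therefore start from $r=1+1/\mu\le2^L$. Since $L(3/4)^L\le1$, we reach $r=2$ within $L$ steps.

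For the last claim, put $r=d'/d\ge2$ and let $U$ be the leading $d\times d$ block of $W_{d'}$. Let $s$ be the least number with $s\ge r$ and $U\preceq sW_d$. Restricting the supremum that defines a dual norm gives
$$\|x_{:d'}\|_{W_{d'}^{-1}}\ge\|x_{:d}\|_{U^{-1}}\ge\|x_{:d}\|_{W_d^{-1}}/\sqrt s.$$
Both models use the same $p$, so $b(W_{d'})\ge b(W_d)/\sqrt s$, and $\Sigma_d$ is the leading block of $\Sigma_{d'}$. Also $\kappa_{d'}\le r\kappa_d$ and $\mu_{d'}\ge\mu_d$, so $\gamma_{d'}\ge\gamma_d/\sqrt s$. Taking leading blocks in $W_{d'}\preceq2\mathcal T_{d'}(W_{d'})$ yields
$$U\preceq2\big(rdI+\sqrt s\,\Lambda_d(W_d)/\mu_d\big)\preceq4\max\{r,\sqrt s\}\,W_d.$$
By minimality, $s\le4\max\{r,\sqrt s\}$. Hence $s\le\max\{4r,16\}\le8r$. □

Write $\Lambda_d=\Lambda_d(W_d)$ from now on. Lemma 3.2 implies

$$S\Lambda_dS\preceq2\mu_dI,\qquad S(\Lambda_d+\mu_ddI)S\succeq\frac{\mu_d}2I,\qquad\mathbb E\frac{b^2}{\gamma_d+b}=\mathrm{tr}(S\Lambda_dS)\le2\mu_dd.\tag{7}$$

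**Proof of Lemma 3.3.** Let $\theta\in\mathbb B^{d_\star}$ attain $\zeta=\zeta_{d_\star}$.

*Step 1: residuals measure error.* Take $d\ge d_\star$ in $\mathcal M$ and $m\in\mathbb B^d$. Put $\eta=\theta-m$ and $\rho_d=\|\eta\|_{W_d}/\sqrt d$. Then $v_d(m)=v_d(\theta)+S\Lambda_d\eta$. By Cauchy–Schwarz and $\gamma_d\ge\mu_dd$,
$$\|v_d(\theta)\|^2\le\|S\Lambda_dS\|_{op}\,\frac{\zeta^2}{\mu_dd}\le\frac{2\zeta^2}d\le2\mu_d^2d.$$
By (7), together with $\|S\|_{op}\le d^{-1/2}$ and $\|\eta\|\le2$,
$$\frac{\mu_d}2\|\eta\|_{W_d}-2\mu_d\sqrt d\le\|S\Lambda_d\eta\|\le2\mu_d\|\eta\|_{W_d}.$$
Therefore
$$\rho_d/2-4\le V_d(m)\le2\rho_d+2.\tag{8}$$

*Step 2: the loop stops in time.* Suppose that it reaches $d=d_\star$. Uniformly on $\mathbb B^d$, the vector $\hat v-\hat Mm$ is within $\mu_d\sqrt d/5$ of $v_d(m)=v_d(0)-S\Lambda_dm$. So the fitted $m$ has $V_d(m)\le V_d(\theta)+2/5\le3$, and (8) gives $\rho_{d_\star}\le14$.

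For each $d'>d_\star$, Lemma 3.2 gives $\rho_{d'}\le42$, and (8) gives $V_{d'}(m)\le86$. Thus all tests accept.

If the loop stops earlier, its output has passed Test$(d_\star,m)$, so $V_{d_\star}(m)\le2010$. In both cases the output lies in $\mathbb B^{d_\star}$ and has $\rho_{d_\star}\le4028$.

*Step 3: a pointwise bound.* Now let $d=d_\star$ and $\eta=\theta-m_{j+1}$. At each level, put $a=\|\eta\|_{\Sigma_d}$. Using the AM–GM inequality and then $b\le\gamma_d+b^2/(\gamma_d+b)$, we get
$$a\le\frac{\gamma_d+b}{32}+\frac{8a^2}{\gamma_d+b}\le\frac{\gamma_d}{16}+\frac{b^2+8a^2}{\gamma_d+b}.$$
Given $x\in D$, choose the least level $\gamma\ge g_j(x)$. The smallest level is below $\Delta_d$ by (4), so $\sqrt{\kappa_d}\,\gamma_d=\gamma+\Delta_d\le2g_j(x)+2\Delta_d$. By (1), $|\langle x,\eta\rangle|\le\sqrt{\kappa_d}\,a$ at this level. Hence (3) holds with
$$e_j(D)=\max_{x\in D}|f(x)-\langle x,\theta\rangle|+\frac{\Delta_d}8+\sqrt{\kappa_d}\sum_{\gamma\in\Gamma}\frac{b^2+8a^2}{\gamma_d+b}.$$
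By (7), its mean is at most $\zeta+\Delta_d/8+L\Delta_d(2+16\rho_d^2)\le CL\Delta_d$. □

Let $g^\star(x)=\max_{z\in D}f(z)-f(x)$ denote the true gap.

**Lemma B.1.** *Let $H\ge1$. Suppose (3) holds in each epoch $i<j$ with $\mathbb Ee_i\le H2^{-i}$. Then $g^\star(x)\le2g_j(x)+2E_j(D)$ for all $x\in D$, where $E_j\ge0$ and $\mathbb EE_j\le8H2^{-j}$.*

*Proof.* We prove by induction that $|g_j-g^\star|\le g^\star/2+E_j$. This holds with $E_0=1$, since $g_0=0$ and $g^\star\le2$.

Given the claim for $j$, inequality (3) yields
$$|f(x)-\langle x,m_{j+1}\rangle|\le\tfrac3{16}g^\star(x)+e',\qquad e'=E_j/8+e_j.$$
It follows that the maxima of $f$ and $\langle\cdot,m_{j+1}\rangle$ over $D$ differ by at most $e'$. Hence $|g_{j+1}-g^\star|\le\frac3{16}g^\star+2e'$. Take $E_{j+1}=E_j/4+2e_j$, whose mean is at most $4H2^{-j}$. □

**Proof of Theorem 3.4.** The bound is trivial for $d_\star\ge\sqrt T$. Otherwise round $d_\star$ up to an element of $\mathcal M$. By (4), Lemma 3.3 applies in every epoch.

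Rounds after a failed call contribute at most $2T\,P(\mathcal E^c)\le2$ in expectation. For every other call, we bound its expected regret given the history at its start, when all earlier calls have succeeded. Lemma B.1 applies with
$$H=CLd_\star\sqrt{\kappa_{d_\star}}\max\{1,\sqrt{\kappa_{d_\star}}/\beta\}=\tilde O(d_\star\sqrt k+d_\star k/\beta).$$
Epoch $j$ has $O(L^3n)=\tilde O(4^j/\epsilon^2)$ rounds. So the terms $E_j$ contribute $\tilde O(H2^j/\epsilon^2)$.

Only probes play actions with $g_j>0$. We have $\gamma w^2\le\sqrt{\kappa_d}\,b^2/(\gamma_d+b)$. By (7), a probe with $N=\lceil\nu\rceil$ users therefore has expected total estimated gap at most
$$\mathbb E[\gamma i_0]\le4+\nu\,\mathbb E[\gamma w^2]\le4+2\nu\Delta_d.$$
Fits are run only for $d\le d_\star$, so by (2) they contribute $\tilde O(d_\star\sqrt k\,2^j/\epsilon^2)$. Tests use $O(L^3)$ probes with $\nu=n_d/d$, so they contribute $\tilde O(\beta2^j/\epsilon^2)$. Summing over the epochs allowed by (4) proves the regret bound.

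The computation consists of approximate optimal designs, matrix operations and least squares on a ball, all in dimension at most $T$. □

## C Proofs of Section 4

**The instances.** Let $Q=2^r$ be the largest power of two with $2Q+1\le K$. Then $Q\ge\max\{2,K/5\}$. For a small absolute constant $c_0$, put
$$h=\big\lfloor\min\{Q/2,\ d,\ (Kd)^{1/5}\}\big\rfloor,\qquad\Delta=\frac14\sqrt{\frac hd},\qquad\alpha=\frac{c_0\Delta d^2}{\epsilon\beta\sqrt T\log K},\qquad\lambda=\frac{2h^4}{Qd^4}.$$
The assumption on $T$ gives $\alpha\le1$. Let $e$ be the first coordinate vector, and index the next $d$ coordinates by $[d]$.

A *pattern* $\ell$ consists of a uniformly random set $J\subseteq[d]$ of size $h$, together with uniformly random distinct labels $\ell_i\in\mathbb F_2^r$ for $i\in J$. It defines a group under coordinatewise multiplication,
$$G_\ell=\big\{\pm((-1)^{\langle a,\ell_i\rangle})_{i\in J}:a\in\mathbb F_2^r\big\}.$$

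For $\sigma\in\{\pm1\}^d$, instance $\sigma$ has parameter $\Delta e+\sigma/(2\sqrt d)\in\mathbb B^{d+1}$ and rewards in $\{\pm1\}$. With probability $1-\alpha$, the decision set is $\{0\}$. Otherwise a fresh pattern is drawn, and the decision set is the unordered set
$$\{e\}\cup\{z/\sqrt h:z\in\sigma_JG_\ell\}.$$
Call such a set *active*. Its mean rewards lie in $[-2\Delta,2\Delta]$. The action $e$ earns $\Delta$, and the action $\sigma_J/\sqrt h$ earns $2\Delta$.

The *null* instance has parameter $\Delta e\in\mathbb B^1$. Its decision sets are generated in the same way, but with a fresh uniform $\sigma$ for each user. In an active set, every action other than $e$ then has regret $\Delta$.

Below, $\mathbb E_\sigma$ averages over uniform $\sigma$, while $\mathbb E^\sigma$ and $\mathbb E^0$ are expectations in instance $\sigma$ and in the null instance.

**Lemma C.1.** *Fix an action rule and a function $\phi(D,x,y)\in[0,1]$. Let $q$ be the null probability of playing $x\ne e$, given an active set. Then*
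$$\mathbb E_\sigma(\mathbb E^\sigma\phi-\mathbb E^0\phi)^2\le C\alpha^2\Big(\lambda+\frac{q\log K}{d^2}\Big).$$

*Proof.* We expand functions of $\sigma$ in the characters $\prod_{i\in B}\sigma_i$, for $B\subseteq[d]$. Suppose that each $B$ lies in the Fourier support of $F_\ell$ with probability at most $\pi$ over $\ell$. Applying Cauchy–Schwarz to each coefficient and then Parseval's identity gives
$$\mathbb E_\sigma(\mathbb E_\ell F_\ell)^2\le\pi\,\mathbb E_\ell\mathbb E_\sigma F_\ell^2.\tag{9}$$

A function of the coset $\sigma_JG_\ell$ has Fourier support in
$$\mathcal S_\ell=\Big\{B\subseteq J:|B|\text{ is even},\ \sum_{i\in B}\ell_i=0\Big\}.$$
This family is closed under symmetric difference. Its nonempty members have size at least four, because the labels are distinct.

A fixed $B$ lies in $J$ with probability at most $(h/d)^{|B|}$. Given $J$, a fixed nonempty subset has label sum zero with probability at most $1/(Q-h+1)\le2/Q$, as one sees by exposing one of its labels last.

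Write $\phi=\phi_0(D,x)+y\phi_1(D,x)$, so that $|\phi_1|\le1/2$. Condition on an active set with pattern $\ell$ and coset $\sigma_JG_\ell$. Let $U_\ell(\sigma)\in[0,1]$ be the conditional mean of $\phi$ under the null rewards. Let $X_\ell(\sigma)\in\mathbb R^J$ be the conditional mean of $\phi_1(D,x)\,x\,1\{x\ne e\}$. Both depend on $\sigma$ only through the coset. With bars denoting averages over $\sigma$,
$$\frac{\mathbb E^\sigma\phi-\mathbb E^0\phi}\alpha=\mathbb E_\ell[U_\ell-\bar U_\ell]+\frac{\mathbb E_\ell\langle X_\ell-\bar X_\ell,\sigma\rangle}{2\sqrt d}+\frac{\mathbb E_\ell\langle\bar X_\ell,\sigma\rangle}{2\sqrt d}.$$

*First term.* The support of $U_\ell-\bar U_\ell$ lies in $\mathcal S_\ell\setminus\{\emptyset\}$. So (9) applies with $\pi=(h/d)^4\cdot2/Q=\lambda$, and the mean square is at most $\lambda$.

*Second term.* The function $\sigma_i(X_{\ell,i}-\bar X_{\ell,i})$ is supported on the sets $B\triangle\{i\}$ with $\emptyset\ne B\in\mathcal S_\ell$. These supports are disjoint for distinct $i$, because $\mathcal S_\ell$ contains no pair. Hence
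$$\mathbb E_\sigma\langle X_\ell-\bar X_\ell,\sigma\rangle^2\le\mathbb E_\sigma\|X_\ell\|^2\le1.$$
Every set in these supports is a subset of $J$ with at least three elements. A union bound over $i\in J$ lets us take $\pi=(h/d)^3\cdot2h/Q=\lambda d$. The mean square of the second term is thus at most $\lambda/4$.

*Third term.* Let $q_\ell$ be the null probability of $x\ne e$ given an active set with pattern $\ell$. Fix a unit $z\in\mathbb R^J$. The variables $\langle\sigma_Jg,z\rangle$ for $g\in G_\ell$ are $1$-subgaussian, and there are at most $K$ of them. By Cauchy–Schwarz,
$$\langle\bar X_\ell,z\rangle^2\le\frac{q_\ell}h\,\mathbb E_\sigma\max_{g\in G_\ell}\langle\sigma_Jg,z\rangle^2\le\frac{Cq_\ell\log K}h.$$
The same bound then holds for $\|\bar X_\ell\|^2=\mathbb E_\sigma\langle\bar X_\ell,\sigma\rangle^2$. The support consists of singletons in $J$, so (9) applies with $\pi=h/d$. The mean square of the third term is at most $Cq\log K/d^2$. □

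**Proof of Theorem 4.1.**

*Step 1: removing $\delta$.* Only finitely many inputs $z=(D,x,y)$ occur. Fix one, $z_0$, and consider any randomizer $M$ used by the algorithm. Clip the measure $M(z)$ to lie between $e^{-\epsilon}M(z_0)$ and $e^\epsilon M(z_0)$. This removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass one within these bounds. The change in total variation is at most $2\delta$.

The law of the transcript therefore changes by at most $2T\delta$. Given the history, each round has expected regret in $[0,4\alpha\Delta]$. So the expected regret of each instance changes by at most $8\alpha\Delta T^2\delta\le\alpha\Delta/12$. We analyze the modified algorithm.

*Step 2: the transcripts are close.* The density of $M(z)$ with respect to $M(z_0)$ at an output $o$ can now be written as $e^{-\epsilon}+(e^\epsilon-e^{-\epsilon})\phi_o(z)$, with $\phi_o\in[0,1]$. As in Duchi et al. (2018), bound KL by $\chi^2$. Given the history, the divergence between the null and alternative laws of a message is at most
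$$C\epsilon^2\int(\mathbb E^\sigma\phi_o-\mathbb E^0\phi_o)^2\,M(z_0)(do).$$

Let $q_t(\sigma)$ be the probability, given the history and an active set, that round $t$ plays $x\ne e$ in instance $\sigma$. For each fixed history, $q_t=\mathbb E_\sigma q_t(\sigma)$ is the corresponding null probability. The null regret gives
$$\alpha\Delta\,\mathbb E^0\sum_tq_t\le R_1+\alpha\Delta/12\le2\beta\sqrt T/\epsilon.\tag{10}$$

Let $\mathbb P^0$ and $\mathbb P^\sigma$ be the laws of the transcript, including the server's randomness. In the chain rule for $\mathrm{KL}(\mathbb P^0\|\mathbb P^\sigma)$, the history has a law that does not depend on $\sigma$. So Lemma C.1 and (10) give
$$\mathbb E_\sigma\mathrm{KL}(\mathbb P^0\|\mathbb P^\sigma)\le C\epsilon^2\alpha^2\Big(T\lambda+\frac{\log K}{d^2}\,\mathbb E^0\sum_tq_t\Big)\le Cc_0^2\frac{h^5}{Qd}+2Cc_0.$$
Since $h^5\le Kd\le5Qd$, this is at most $1/8$ for small $c_0$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

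*Step 3: regret.* Playing $e$ costs $\Delta$ in instance $\sigma$. The quantity $\sum_t(1-q_t(\sigma))$ is a function of the transcript with values in $[0,T]$. Averaged over $\sigma$, the regret is therefore at least
$$\alpha\Delta\,\mathbb E_\sigma\mathbb E^\sigma\sum_t(1-q_t(\sigma))\ge\alpha\Delta\Big(\frac{3T}4-\mathbb E^0\sum_tq_t\Big).$$
Returning to the original algorithm and using (10), we get $R_{d+1}+R_1\ge\alpha\Delta T/2$. Since $R_{d+1}\ge R_1$,
$$R_{d+1}\ge\frac{\alpha\Delta T}4=\frac{c_0}{64}\cdot\frac{hd\sqrt T}{\epsilon\beta\log K}.$$
Finally, $h\ge\frac1{20}\min\{K,d,(Kd)^{1/5}\}$. □

## D Proofs of Section 5

Following Hanna et al. (2023), we view a policy $\pi$ as an action with feature $\bar x(\pi)=\mathbb E\,\pi(D)$. The gaps $g_j(\pi)$ and $g^\star(\pi)$ are defined on this single decision set, where greedy policies attain the maxima. Lemma B.1 applies to it unchanged. As before, we may assume that $\theta^\star\in\mathbb B^{d_\star}$ with $d_\star\in\mathcal M$.

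We keep the epochs and Steps 2 and 3 of Algorithm 1, and replace Step 1, Fit and Test. Each concentration statement below fails with probability at most $T^{-2}$ given the past. Failures are handled as in Theorem 3.4.

**New Step 1.** For each element of $\mathcal M$, fix a $1/T$-net of the unit ball of that dimension. Let $\Pi_d$ contain the greedy policy $\pi_0$ of $m_j$ and the greedy policies of all net points in dimensions at most $d$. Then $\log|\Pi_d|=O(dL)$.

Play $\pi_0$ for $n$ rounds, so that (4) still holds. Use the observed decision sets to compute empirical means $\hat x(\pi)$. McDiarmid's inequality for averages in a Hilbert space and a union bound give
$$\|\hat x(\pi)-\bar x(\pi)\|\le\mu\sqrt d\qquad(d\in\mathcal M,\ \pi\in\Pi_d).\tag{11}$$

Let $X_d=\{\pi\in\Pi_d:\langle\hat x(\pi_0)-\hat x(\pi),m_j\rangle\le3\mu d\}$. It contains every $\pi\in\Pi_d$ with $g_j(\pi)\le\mu d$, and all its members have $g_j(\pi)\le5\mu d$. Let $p_d$ be the distribution (1) for the vectors $\hat x(\pi)$, $\pi\in X_d$, taking $K=\infty$. Define
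$$r_\pi(m)=\langle\bar x(\pi),\theta^\star-m\rangle,\qquad Q_d(m)=\mathbb E_{\pi\sim p_d}\,r_\pi(m)^2.$$
Write $\hat y=\mathrm{RR}(y)/\tau$.

**New Fit$(d)$.** For each $d'\ge d$ in $\mathcal M$, play $\lceil dL/(\epsilon^2\mu^2d')\rceil$ rounds with independent policies from $p_{d'}$. Let $\mathcal L_{d'}(m)$ be the average of $(\hat y-\langle\hat x(\pi),m\rangle)^2$ over these rounds. Return a minimizer of $\sum_{d'}\mathcal L_{d'}(m)/d'$ over $\mathbb B^d$. The total estimated gap is $\tilde O(d/(\epsilon^2\mu))$.

Suppose $d=d_\star$, and put $q_{d'}(m)=\mathbb E_{p_{d'}}\langle\hat x(\pi),m-\theta^\star\rangle^2$. By (11), one round's loss difference between $m$ and $\theta^\star$ has mean at least $\frac34q_{d'}(m)-4\mu^2d'$. Its variance is at most $Cq_{d'}(m)/\epsilon^2$, and its magnitude is at most $C/\epsilon$. Bernstein's inequality on a $T^{-2}$-net gives, uniformly on $\mathbb B^d$,
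$$\mathcal L_{d'}(m)-\mathcal L_{d'}(\theta^\star)\ge q_{d'}(m)/2-C\mu^2d',$$
with $C$ independent of $A$. The minimizer thus satisfies $\sum_{d'}q_{d'}(m)/d'\le2CL\mu^2$. Since $Q_{d'}\le2q_{d'}+8\mu^2d'$, we obtain
$$Q_{d'}(m)\le AL\mu^2d'\qquad\text{for all }d'\ge d_\star.\tag{12}$$

**New Test$(d,m)$.** We use Levin's multiscale sampling strategy (see Goldreich, 2017). Put $q_0=AL\mu^2d$. For each $s\in\{1,\frac12,\frac14,\dots\}$ with $s^2\ge q_0$, do the following.

1. Draw $\lceil ALs^2/q_0\rceil$ policies from $p_d$.
2. Play each for $\lceil AL/(\epsilon s)^2\rceil$ rounds and average $\hat y-\langle x_t,m\rangle$. By Hoeffding's inequality, each average is within $s/4$ of $r_\pi(m)$.
3. Reject if more than $20AL$ averages have magnitude at least $3s/4$.

The test takes $\tilde O(1/(\epsilon^2\mu^2d))$ rounds, so its total estimated gap is $\tilde O(1/(\epsilon^2\mu))$.

If $Q_d(m)\le q_0$, then at each scale the expected number of sampled policies with $|r_\pi|\ge s/2$ is at most $8AL$. A Chernoff bound shows that the test accepts.

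If $P_{p_d}(|r_\pi|\ge s)>40q_0/s^2$ at some scale, a Chernoff bound shows that it rejects. If there is no such scale, summing over dyadic ranges of $|r_\pi|\le2$ gives $Q_d(m)\le(4+160L)q_0$.

**Proof of Theorem 5.1.** By (12), the loop stops at some $d\le d_\star$. So all centers lie in $\mathbb B^{d_\star}$. Whether it stops at $d_\star$ or earlier, its output satisfies $Q_{d'}(m_{j+1})\le CL^2\mu^2d'$ for every $d'\ge d_\star$ in $\mathcal M$.

Put $\eta=\theta^\star-m_{j+1}\in\mathbb R^{d_\star}$. For $\pi\in\Pi_{d_\star}$, let $d'\ge d_\star$ be the least element of $\mathcal M$ with $\mu d'\ge g_j(\pi)$. It exists by (4) and $T\ge64$. Then $\pi\in X_{d'}$ and $\mu d'\le2g_j(\pi)+\mu d_\star$. By (1) in dimension $d_\star$, (11) and the AM–GM inequality,
$$|\langle\bar x(\pi),\eta\rangle|\le C\sqrt{L^3d_\star\mu^2d'}\le g_j(\pi)/8+CL^3\mu d_\star.$$

This bound extends to all policies. Indeed, $\pm\langle\bar x(\pi),\eta\rangle-g_j(\pi)/8$ is maximized by the greedy policy of $m_j/8\pm\eta\in3\mathbb B^{d_\star}$. Some member of $\Pi_{d_\star}$ attains this maximum up to $6/T$.

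Thus (3) holds, and Lemma B.1 applies with $H=CL^3d_\star$. Epoch $j$ has $\tilde O(4^j/\epsilon^2)$ rounds and total estimated gap $\tilde O(d_\star2^j/\epsilon^2)$. Its expected regret is therefore $\tilde O(d_\star2^j/\epsilon^2)$. Summing over the epochs allowed by (4) gives $\tilde O(d_\star\sqrt T/\epsilon)$. □
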